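# Sampling from a $k$-DPP after glancing at every item

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-DPP selects $k$ diverse items out of $n$. Calandriello, Dereziński and Valko showed that it can be sampled from a small fraction of the items when the effective dimension $d$ of the kernel is large. They proposed screening candidates with cheap summaries, such as random projections, to save even more. We determine how much any such screening can save. Suppose that every item carries a free $b$-bit label, computed from that item alone. For $b$ up to order $k/\log k$, the number of items that an approximate sampler must observe is
$$\tilde\Theta\Big(k+\frac{nk}{d}\min\Big\{1,\frac{\sqrt k}{b}\Big\}\Big),$$
where only factors of $\log k$ are hidden. Beyond order $k\log k$ bits, the minimum is replaced by $2^{-\Theta(b/k)}$. Random projections attain these rates, and no nonlinear labelling does better. A sampler that is exact given its labels must observe $\Omega(nk/d)$ items, however long the labels are, once the features have sufficiently high dimension. The main tool is a new one-way communication lower bound for deciding whether a vector lies in a subspace or slightly outside it.

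## 1 Introduction

Determinantal point processes (DPPs) are a standard model for choosing a small diverse subset of a large collection. Let the items be vectors $v_1,\dots,v_n\in\mathbb R^D$ of norm at most one, with kernel matrix $\mathbf L_{ij}=\langle v_i,v_j\rangle$. The $k$-DPP [2] gives each $k$-subset $S\subseteq[n]$ probability proportional to $\det(\mathbf L_S)$. The effective dimension $d_{\rm eff}(\mathbf L)=\operatorname{tr}(\mathbf L(\mathbf L+\mathbf I)^{-1})$, which is at most $n/2$, measures how much diversity the collection offers. We call the collection *$d$-rich* if $d_{\rm eff}(\mathbf L)\ge d$.

**Sampling from few items.** The first $k$-DPP samplers decomposed the whole kernel [2]. Markov chains [4, 5] and intermediate sampling [3] reduced the cost to $n\cdot\mathrm{poly}(k)$. Domain sparsification [6, 7] makes each further sample much cheaper, but only after estimating the marginal probabilities of all items. The $\alpha$-DPP sampler of Calandriello, Dereziński and Valko [1] avoids that pass over the data. It is exact, and their Theorem 1 bounds the fraction of items it observes by $k^2/d_{\rm eff}(\mathbf L)$.

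The method of [1] uses one common upper bound on all marginals. At the end of their Section 2, the authors suggest a cascade of sharper bounds, computed for example from the diagonal of $\mathbf L$ and then from random projections. A short summary can be stored when an item is created and reused in every collection that contains it. This raises two questions:

1. How long must the summaries be before they save any observations?
2. Can a better design of summary outperform random projections?

**Main contribution: the trade-off between label length and observed items.** We answer both questions in a model that allows arbitrary summaries and unlimited computation.

**Definition 1.** Fix $n,k,d,D$. A *$b$-bit sampler* draws a seed $R$ independently of the data and gives item $i$ a label $f_{i,R}(v_i)\in\{0,1\}^b$. Knowing $R$ and all labels, it adaptively observes items, using fresh randomness. It then returns a set $S$ of $k$ observed items, or fails. Its *cost* is the expected number of observed items. Its *error* is
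$$\mathbb E_R\,\mathrm{TV}\big(\mathrm{law}(S\mid R),\,k\text{-DPP}(\mathbf L)\big).$$
Both are maximized over $d$-rich collections. Let $N(b)$ be the least cost of error $1/10$, in the worst dimension $D$.

The error is measured conditionally on the seed because stored labels are reused. Throughout, $c$ and $C$ denote positive absolute constants, and the parameters are integers with $k\ge C$ and $2k\le d\le n/2$.

**Theorem 1.** *(a) If $0\le b\le ck/\log k$ and $\eta=\min\{1,\sqrt k/b\}$, then*
$$c\Big(k+\eta\frac{nk}{d}\Big)\le N(b)\le C\log^2k\,\Big(k+\eta\frac{nk}{d}\Big).$$
*(b) For every $b\ge0$,*
$$c\Big(k+k^{-2}2^{-5b/k}\frac{nk}{d}\Big)\le N(b)\le C\log k\,\Big(k+2^{-cb/k}\frac{nk}{d}\Big).$$

| Sampler | Bits per item | Fraction observed |
|---|---|---|
| $\alpha$-DPP [1], exact | $0$ | at most $k^2/d$ |
| Optimal approximate | $b\le\sqrt k$ | $\tilde\Theta(k/d)$ |
| Optimal approximate | $\sqrt k\le b\le ck/\log k$ | $\tilde\Theta(k^{3/2}/(bd))$ |
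| Optimal approximate | $b\ge Ck\log k$ | $2^{-\Theta(b/k)}\,k/d$ |
| Any exact, $D\ge C(b+d)$ | any $b$ | $\Omega(k/d)$ |

*Table 1: Fraction of items observed, omitting an additive $\tilde\Theta(k/n)$. The last four rows are proved here.*

Labels of $\sqrt k$ bits therefore save at most a logarithmic factor. Past that point the saving grows linearly with $b$, well before the labels are long enough to embed a $k$-dimensional subspace. When $n/d\ge k^3$, reducing the cost to $\tilde O(k)$ takes $\Theta(k\log(n/d))$ bits per item. The hard collections consist of unit vectors, so their diagonal carries no information.

**Weaker and stronger guarantees.** The lower bound persists, up to logarithms in $n$, for a much easier task. In particular, the next result covers samplers that are accurate only on average over the seed. It also covers every multiplicative approximation algorithm for $\max_S\det(\mathbf L_S)$.

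**Theorem 2.** *Let $\sqrt k\le b\le ck/\log n$. In some dimension $D\le nk$, every $b$-bit algorithm that finds a $k$-set with $\det(\mathbf L_S)>0$ with probability $9/10$ on each $d$-rich collection has cost at least $c\,nk^{3/2}/(bd\log^{3/2}n)$.*

A cascade of always valid upper bounds, as envisaged in [1], would give a sampler with error zero. Such a sampler cannot go below $nk/d$.

**Theorem 3.** *If $D\ge C(b+d)$, every $b$-bit sampler with error zero has cost at least $nk/(32d)$.*

**Testing membership in a subspace.** The core of the lower bound is a communication problem. One party holds a unit vector $v$ and sends a single message. The other holds a subspace $H$ of dimension about $k/2$, and must decide whether $v\in H$ or $\operatorname{dist}^2(v,H)\ge\eta$.

With a constant gap this is the vector-in-subspace problem. Raz [8] gave an $O(\sqrt k)$-bit protocol, and a matching one-way bound follows from Gavinsky et al. [9]. For interactive protocols, see Klartag and Regev [10] and the recent work of Wang [12]. For small gaps, the sketch of Gosset and Smolin [11] uses $\tilde O(\sqrt k/\eta)$ bits when $\eta\ge k^{-1/2}$, whereas the partial matching bound of [9] yields only $\Omega(\sqrt{k/\eta})$. The stronger dependences on precision that we know of concern vectors almost orthogonal to $H$ [13] or estimation to relative error [14]. Neither applies here, because our typical items must lie in $H$.

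We prove the lower bound $\Omega(\min\{\sqrt k/\eta,\;k/\log k\})$. With the bound of [9] in its place, the factor $\sqrt k/b$ in our lower bound would become $k/b^2$.

## 2 Hiding a residual from a short label

This section shows that a vector slightly outside a random subspace receives almost the same label as a vector inside it.

**Notation.** We write $\sigma$ for the uniform probability measure on a sphere, and set $h=\lfloor k/2\rfloor$. All maps are measurable, and logarithms are natural. For $m>h$ and a random variable $\rho\in[0,1]$, define a law $P_\rho$ on pairs $(v,H)$ as follows. Draw a uniform $h$-dimensional subspace $H\subset\mathbb R^m$. Then independently draw $\rho$ and uniform unit vectors $x\in H$ and $z\in H^\perp$, and put
$$v=\sqrt{1-\rho}\,x+\sqrt\rho\,z.$$
This is the only orthogonally invariant law under which $v$ is a unit vector and $\operatorname{dist}^2(v,H)$ is distributed as $\rho$. Under $P_0$ we have $v\in H$.

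**Definition 2.** A residual $\rho$ is *$(b,\theta)$-hidden* if $\mathbb E\rho^2\le3(\mathbb E\rho)^2$ and, for some $h<m\le k$,
$$\mathbb E_{P_\rho}\phi(f(v),H)\le2\,\mathbb E_{P_0}\phi(f(v),H)+\theta$$
for every $f:S^{m-1}\to\{0,1\}^b$ and every test $\phi$ with values in $[0,1]$.

### 2.1 Background: sampling a set by equators

For $A\subseteq S^{s-1}$ of positive measure, let $q_A(\xi)$ be the relative measure of $A$ in the equator $\xi^\perp$, divided by $\sigma(A)$. If $v$ is uniform on $A$ and $\xi$ is a uniform unit vector orthogonal to $v$, then $\xi$ has density $q_A$.

**Proposition 1** ([10, Theorem 5.2], for normalized indicators). *There is an absolute constant $C_0$ with the following property. Let $A,B\subseteq S^{s-1}$ have positive measure, and put $\Delta=\frac{C_0}{s}\log\frac2{\sigma(A)}\log\frac2{\sigma(B)}$. If $\Delta\le1$, then*
$$\Big|\frac1{\sigma(B)}\int_Bq_A\,d\sigma-1\Big|\le\Delta.$$

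### 2.2 Hidden residuals at every label length

**Lemma 1.** *Let $0<\theta\le e^{-2}$ and $\sqrt k\le b\le ck/\log(k/\theta)$. Some $(b,\theta)$-hidden residual has mean at least $c\sqrt k/(b\log^{3/2}(1/\theta))$.*

**Proof sketch.** Describe $H$ by $\Theta(k)$ Gaussian normal vectors orthogonal to $v$. Replacing one of them by an unconstrained Gaussian moves $H$ a squared distance of about $1/k$ from $v$. By Proposition 1, the likelihood ratio for replacing a specified normal is $1\pm O(b/k)$.

The test does not know which normal was replaced, so it sees an average of these ratios. The ratios are dependent, and we do not bound their average directly. Instead we draw a second set of normals, which the test never sees, and subtract their ratios. The difference has a sign symmetry, as in the ghost sample argument of Vapnik and Chervonenkis [17], which gains a factor $\sqrt k$. One replacement thus changes the acceptance probability by $O(b/k^{3/2})$, and order $k^{3/2}/b$ replacements go unnoticed. The full proof is in Appendix A.

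The residual in this proof exceeds half its mean with probability tending to one as $k$ grows. Now take a one-way protocol with error $1/10$, let $\phi$ be its probability of answering "far", and average Definition 2 over its public coins. This gives the communication bound stated in the introduction, for all $\eta\le c$.

For longer labels we use polynomial approximation instead (Appendix A.3).

**Lemma 2.** *For every $b\ge0$, some constant residual $\rho\ge ck^{-2}2^{-5b/k}$ is $(b,10^{-6})$-hidden.*

## 3 From residuals to observed items

### 3.1 Constructing the hard collection

We place most items in a common subspace of dimension $h$. About $4d/\eta$ outliers have mutually orthogonal residuals of mean squared length $\eta$. Every nonsingular $k$-set contains at least $k/2$ outliers, and if the residuals are hidden, each outlier takes about $\eta n/d$ observations to find. Labels may expose a small fraction of the outliers, which can be far more than $k$ of them. The proof (Appendix B) shows that a faithful sample cannot rely on those.

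**Lemma 3.** *Suppose that some $(b,\theta)$-hidden residual has mean $\eta>0$. In some dimension $n\le D\le nk$, the cost is at least $c(k+\eta nk/d)$ for:*

1. *every $b$-bit sampler with error at most $1/10$, if $\theta\le10^{-6}$;*
2. *every algorithm as in Theorem 2, if $\theta\le n^{-2}$.*

### 3.2 A matching sampler

Write $\rho(v,F)=\operatorname{dist}^2(v,F)$. The sampler uses labels to overestimate this quantity.

**Definition 3.** An *$(\eta,\gamma)$-filter* is a labelling together with an estimate $\hat\rho\ge0$, computed from the seed, the label of $v$ and a subspace $F$. For every fixed $v$ and $F$ with $\dim F<k$, it must satisfy
$$\Pr(\hat\rho<\rho)\le\gamma,\qquad\mathbb E(\hat\rho-\bar\rho)_+\le\gamma\bar\rho,$$
where $\rho=\rho(v,F)$ and $\bar\rho=16(\rho+\eta)$.

With no labels, $\hat\rho=1$ is a $(1,0)$-filter. The next two filters are assembled from known sketches. The first applies the bilinear estimator of [11] to sign projections [15]. The second is a rounded Gaussian regression sketch [16].

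**Lemma 4.** *Let $0<\gamma\le1/2$.*

1. *For each integer $1\le r\le k$, there is a $(\sqrt k/r,\gamma)$-filter with $O(r\log(k/\gamma))$ bits.*
2. *For each $0<\eta\le1$, there is an $(\eta,\gamma)$-filter with $O((k+\log(1/\gamma))\log(2/\eta))$ bits.*

We place the filter inside the down-up walk. One step of this walk deletes a uniform element of $S$, leaving $T$, and inserts $i$ with probability proportional to $\det(\mathbf L_{T\cup\{i\}})$. As in [18], insertion is implemented by rejection. Since $k$-DPPs are strongly Rayleigh [4], their generating polynomials are log-concave, and the following bound applies.

**Proposition 2** ([5, Theorem 1]). *From any set in its support, the down-up walk is within total variation $\delta$ of the $k$-DPP after $O(k\log(k/\delta))$ steps.*

> **Algorithm 1: filtered down-up walk.** Start with $S=\emptyset$ and perform $t$ insertions, each as follows.
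> 1. If $|S|=k$, delete a uniform element. Set $F=\operatorname{span}\{v_j:j\in S\}$.
> 2. Propose a uniform $i\in[n]$ and a uniform $U\in(0,1)$.
> 3. Compute $\hat\rho$ from the label of $i$. If $U>\hat\rho$, go to 2.
> 4. Observe $v_i$. If $U>\rho(v_i,F)$, go to 2. Otherwise add $i$ to $S$.
>
> Return $S$. Fail rather than exceed $9tn/d$ proposals or $96t(1+2\eta n/d)$ observations.

**Lemma 5.** *Let $0<\delta\le1/10$, $t=\lceil Ck\log(k/\delta)\rceil$ and $\gamma=\delta/(4t)$. With an $(\eta,\gamma)$-filter, Algorithm 1 has error at most $\delta$.*

Both lemmas are proved in Appendix C. Although the lower bounds allow all labels to be read, Algorithm 1 reads only $O(tn/d)$ of them.

### 3.3 Overall number of observed items

For the lower bound in Theorem 1(a), pad the labels to at least $\sqrt k$ bits and combine Lemmas 1 and 3 with $\theta=10^{-6}$. Taking $\theta=n^{-2}$ gives Theorem 2. Lemmas 2 and 3 give the lower bound in Theorem 1(b).

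For the upper bounds, apply Lemma 5 with $\delta=1/10$. The cost is $O(\log k\,(k+\eta nk/d))$, and $\log(k/\gamma)=O(\log k)$. In (a), use no labels if $b\le C\sqrt k\log k$, and otherwise use the first filter with $r=\Theta(b/\log k)$. In (b), use no labels if $b\le Ck$, and otherwise use the second filter with $\eta=2^{-cb/k}$. This proves Theorem 1. Theorem 3 is proved in Appendix B.2.

**What remains open.** For $b$ between order $k/\log k$ and order $k\log k$, our bounds determine the saving only up to a power of $k$. Algorithm 1 is approximate, and we do not know whether its rates are attainable by a sampler that is exact only on average over the seed. Finally, the lower bounds are worst case over feature maps, so particular kernels on low-dimensional data may be easier.

## Appendix A Proofs for hidden residuals

### A.1 Replacing one normal vector

Let $r=\lfloor h/2\rfloor$ and $m=h+r$. Let $B_j\sim\mathrm{Beta}(j/2,h/2)$, with $B_0=0$. Fix $f$ and $\phi$ as in Definition 2, and put $\Phi_j=\mathbb E_{P_{B_j}}\phi(f(v),H)$.

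**Lemma 6.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, for $b\ge\sqrt h$, $p\ge2$ and $0\le j\le r/2$,*
$$\Phi_{j+1}\le\Phi_j+C_1\frac{p^{3/2}b}{h^{3/2}}\,\Phi_j^{1-1/p}+5e^{-c_1h/b}.$$

*Proof.* **Step 1: normal vectors.** Let $v$ be uniform on $S^{m-1}$ and put $a=f(v)$. Call a vector *tied* if it has law $N(0,\mathbf I-vv^\top)$, and *free* if it has law $N(0,\mathbf I)$. All such vectors are independent given $v$.

Let $H$ be the orthogonal complement of $r-j$ tied vectors and $j$ free vectors. The complement of the tied vectors has dimension $h+j$ and contains $v$. Given $v$ and the tied vectors, $H$ is a uniform $h$-dimensional subspace of that complement. Hence $\operatorname{dist}^2(v,H)\sim B_j$, and orthogonal invariance gives $(v,H)\sim P_{B_j}$.

Put $t=r-j\ge r/2$ and average out the free vectors:
$$\psi(a,u_1,\dots,u_t)=\mathbb E_g\,\phi\big(a,\{u_1,\dots,u_t,g_1,\dots,g_j\}^\perp\big).$$
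The mean of $\psi$ is $\Phi_j$ if all $u_l$ are tied, and $\Phi_{j+1}$ if exactly one is free. Now draw $2t$ tied vectors $u_1,\dots,u_{2t}$, and set $\Psi=\psi(a,u_1,\dots,u_t)$.

**Step 2: change of measure.** Fix $l\le2t$. Let $W$ be the orthogonal complement of the other $2t-1$ vectors. Its dimension is $s=m-2t+1\ge h/2$. Given those vectors, $v$ is uniform on the sphere of $W$, by orthogonal invariance. Let $\mathcal F_l$ be generated by those vectors and $a$. Given $\mathcal F_l$, the vector $v$ is uniform on
$$A=\{x\in W:\|x\|=1,\ f(x)=a\}.$$

Write $u_l=u'+y\xi$, where $u'\in W^\perp$, $y\ge0$, and $\xi$ is a unit vector in $W$. Given $\mathcal F_l$, these three variables are independent: $u'$ is standard Gaussian, $y\sim\chi_{s-1}$, and $\xi$ has density $q=q_A$. For a free vector, $u'$ has the same law, $y\sim\chi_s$, and $\xi$ is uniform. The density of $\chi_s$ with respect to $\chi_{s-1}$ is $y/\mathbb E\chi_{s-1}$. Define
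$$\tilde w_l=\min\{1/q(\xi),\,2\},\qquad w_l=\frac{y}{\mathbb E\chi_{s-1}}\,\tilde w_l.$$
The conditional law of $u_l$, weighted by $w_l$, is then the law of a free vector weighted by $\min\{1,2q(\xi)\}$. Put $\beta=\mathbb E\,\sigma\{q<1/2\}$. Since $0\le\Psi\le1$, and $\Psi$ is $\mathcal F_l$-measurable for $l>t$,
$$\mathbb E[w_l\Psi]\ge\Phi_{j+1}-\beta\quad(l\le t),\qquad\mathbb E[w_l\Psi]\le\Phi_j\quad(l>t).$$
Set $Z=\frac1t\sum_{l\le t}(w_l-w_{l+t})$. Averaging over $l$ and applying Hölder's inequality,
$$\Phi_{j+1}\le\Phi_j+\beta+\mathbb E[Z\Psi]\le\Phi_j+\beta+\|Z\|_p\,\Phi_j^{1-1/p}.\tag{1}$$

**Step 3: symmetrization.** Each $w_l$ is the same function of $a$, of $u_l$, and of the unordered set of the other vectors. Thus $w_1,\dots,w_{2t}$ are exchangeable. Swapping $l$ and $l+t$ changes the sign of one summand of $Z$ and fixes the others. We may therefore multiply the summands by independent random signs without changing the law of $Z$. The inequalities of Khintchine and Minkowski give
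$$\|Z\|_p\le\frac{\sqrt p}{t}\Big\|\sum_{l\le t}(w_l-w_{l+t})^2\Big\|_{p/2}^{1/2}\le2\sqrt{p/t}\;\|w_1-1\|_p.\tag{2}$$

**Step 4: size of the weights.** There are $2^b$ labels, so $\Pr(\sigma(A)<4^{-b})\le2^{-b}$. Suppose that $\sigma(A)\ge4^{-b}$, and put $\varepsilon=6C_0b/h$. Proposition 1 gives
$$\Big|\frac1{\sigma(B)}\int_Bq\,d\sigma-1\Big|\le\varepsilon\log\frac2{\sigma(B)}\tag{3}$$
whenever the right side is at most one. Applying (3) to $\{q>1+x\}$ and $\{q<1-x\}$ shows that
$$\sigma\{|q-1|>x\}\le4e^{-x/\varepsilon}\qquad(0<x\le1).\tag{4}$$
Since $b\ge h/b$, it follows that $\beta\le2^{-b}+4e^{-1/(2\varepsilon)}\le5e^{-c_1h/b}$.

We also have
$$\int_{\{|q-1|>1/2\}}q\,d\sigma\le6e^{-1/(2\varepsilon)}.$$
This is trivial if $4e^{-1/(2\varepsilon)}>1$. Otherwise, enlarge the domain to a set of measure exactly $4e^{-1/(2\varepsilon)}$ and apply (3).

We always have $|\tilde w_1-1|\le1$. Where $|q-1|\le1/2$, we have $q\le3/2$ and $|\tilde w_1-1|\le2|q-1|$. Integrating (4) yields
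$$\mathbb E|\tilde w_1-1|^p\le2^{-b}+6e^{-1/(2\varepsilon)}+6\,\Gamma(p+1)(2\varepsilon)^p.$$
Take $p$-th roots and use $e^{-x}\le1/x$. This gives $\|\tilde w_1-1\|_p\le Cp(1/b+\varepsilon)$. Gaussian concentration gives $\|y/\mathbb Ey-1\|_p\le C\sqrt{p/h}$. Since $\tilde w_1\le2$ and $b\ge\sqrt h$, we conclude that $\|w_1-1\|_p\le Cpb/h$. Substituting into (2) and (1) proves the lemma. ∎

### A.2 Proof of Lemma 1 (short labels)

We chain Lemma 6 in the way that group privacy is derived from differential privacy. Put $p=\log(1/\theta)$ and $\zeta=C_1p^{3/2}b/h^{3/2}$. The hypotheses give $pb\le ck$ and $p\le c\sqrt k$, so
$$1/h\le\zeta\le Ck^{-1/4}.$$
For small enough $c$, they also give $5e^{-c_1h/b}\le\theta/h\le\zeta\theta$.

Considering $x\ge\theta$ and $x<\theta$ separately shows that $x^{1-1/p}\le e(x+\theta)$ for $x\ge0$. Lemma 6 therefore implies
$$\Phi_{j+1}+\theta\le(1+4\zeta)(\Phi_j+\theta).$$
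Take $j=\lfloor1/(8\zeta)\rfloor$. For large $k$ we have $1/(16\zeta)\le j\le h/8\le r/2$. Iterating gives $\Phi_j+\theta\le\sqrt e\,(\Phi_0+\theta)$, and hence $\Phi_j\le2\Phi_0+\theta$. Finally,
$$\mathbb EB_j=\frac j{h+j}\ge\frac1{32\zeta h}\ge\frac{c\sqrt k}{b\,p^{3/2}},\qquad\mathbb EB_j^2\le\Big(1+\frac2j\Big)(\mathbb EB_j)^2.$$
So $B_j$ is the required residual. Since $j\ge ck^{1/4}$, Chebyshev's inequality also gives the concentration used in Section 2.2. ∎

### A.3 Proof of Lemma 2 (long labels)

Take $m=h+1$. Let $(v,\xi)$ be a uniform pair of unit vectors with inner product $x$. Then $(v,\xi^\perp)\sim P_{x^2}$. Put $\Phi(x)=\mathbb E\,\phi(f(v),\xi^\perp)\in[0,1]$.

Let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$. Let $G_\ell$ be the corresponding Gegenbauer polynomial, normalized by $G_\ell(1)=1$. Writing $\phi_a(\xi)=\phi(a,\xi^\perp)$, the Funk–Hecke formula [19] gives
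$$\Phi(x)=\sum_{\ell\ge0}\hat\Phi_\ell\,G_\ell(x),\qquad\hat\Phi_\ell=\sum_a\langle\Pi_\ell\mathbf 1_{\{f=a\}},\Pi_\ell\phi_a\rangle.$$
By Cauchy–Schwarz, $\sum_\ell|\hat\Phi_\ell|\le\sum_a\sigma\{f=a\}^{1/2}\le2^{b/2}$.

Laplace's formula [19] states that $G_\ell(x)=\mathbb E(x+i\tau\sqrt{1-x^2})^\ell$, where $\tau$ is one coordinate of a uniform point on $S^{h-1}$. Put $\kappa=(h-1)/2$. Then $1-\tau^2\sim\mathrm{Beta}(\kappa,1/2)$, which stochastically dominates $\mathrm{Beta}(\kappa,1)$. For $|x|\le1/2$ and $\ell\ge1$ we obtain
$$|G_\ell(x)|\le\mathbb E\,e^{-3\ell(1-\tau^2)/8}\le\Gamma(\kappa+1)\Big(\frac8{3\ell}\Big)^{\kappa}\le\Big(\frac k\ell\Big)^{\kappa}.$$

Truncate the series at degree $M=\lceil2k\,2^{b/(2\kappa)}\rceil$. On $[-1/2,1/2]$ the error is at most $2^{-\kappa}$, so the resulting polynomial is bounded there by 2. By Bernstein's inequality, its derivative is at most $5M$ in absolute value on $[-1/4,1/4]$. For $x=10^{-7}/M$ and large $k$,
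$$\Phi(x)\le\Phi(0)+5Mx+2^{1-\kappa}\le\Phi(0)+10^{-6}.$$
Since $\kappa\ge k/5$, the residual $\rho=x^2$ is at least $ck^{-2}2^{-5b/k}$. ∎

## Appendix B Proofs of the sampling lower bounds

### B.1 Proof of Lemma 3 (the hard collection)

Let $N$ be the cost, and put $D=h+n(m-h)$ and $\omega=4d/(\eta n)$. An orthonormal collection is $d$-rich, and returned items must be observed, so $N\ge0.9k$. This settles the case $\omega>1$. Assume from now on that $\omega\le1$.

**The collection.** Draw a uniformly random orthogonal decomposition
$$\mathbb R^D=H\oplus E_1\oplus\dots\oplus E_n,\qquad\dim H=h,\quad\dim E_i=m-h.$$
Independently make each item an *outlier* with probability $\omega$, and an *inlier* otherwise. Let $\rho_i$ be an independent copy of the hidden residual for an outlier, and $0$ for an inlier. Put $v_i=\sqrt{1-\rho_i}\,x_i+\sqrt{\rho_i}\,z_i$, with independent uniform unit vectors $x_i\in H$ and $z_i\in E_i$. Then
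$$\mathbf L=\mathbf K+\operatorname{diag}(\rho_1,\dots,\rho_n),\qquad\mathbf K\succeq0,\quad\operatorname{rank}\mathbf K\le h.$$
The sum $\sum_i\rho_i$ has mean $4d$ and variance at most $4d$. So the event $\mathcal G=\{\sum_i\rho_i\ge2d\}$ has probability at least $1-1/d$. On $\mathcal G$ the collection is $d$-rich, because $d_{\rm eff}(\mathbf L)\ge\sum_i\rho_i/(1+\rho_i)\ge d$.

**Few outliers are exposed.** Condition on $\mathcal E=(R,H,E_1,\dots,E_n)$. Let $\mu_i$ and $\nu_i$ be the laws of the label $a_i$ for an inlier and an outlier, respectively. Call $i$ *flagged* if $\nu_i(a_i)>4\mu_i(a_i)$.

Given only $R$ and $H\oplus E_i$, the subspace $H$ is uniform inside $H\oplus E_i$, and the flag is a function of $(a_i,H)$. Definition 2 therefore gives
$$\Pr(\text{flagged}\mid\text{outlier})\le2\Pr(\text{flagged}\mid\text{inlier})+\theta\le\tfrac12\Pr(\text{flagged}\mid\text{outlier})+\theta.$$
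Hence
$$\Pr(\text{flagged}\mid\text{outlier})\le2\theta.\tag{5}$$

**The output needs unflagged outliers.** We claim that, with probability at least $3/4$, the event $\mathcal G$ holds and the output contains at least $k/4$ unflagged outliers.

In case 2, a nonsingular set has at most $h$ inliers, and so at least $k/2$ outliers. By (5), the probability that any outlier is flagged is at most $2/n$. The claim follows.

In case 1, first consider a true $k$-DPP sample $S$ on the event $\mathcal G$. The expansion
$$\det(\mathbf L_S)=\sum_{I\sqcup J=S}\det(\mathbf K_I)\prod_{i\in J}\rho_i$$
has nonnegative terms. We can therefore generate $S$ by drawing a pair $(I,J)$ in proportion to its term. Then $|I|\le h$, and $J$ consists of at least $k/2$ outliers.

Given $I$, put $u=k-|I|$, and let $e_u$ denote the elementary symmetric polynomial of degree $u$ in $(\rho_i)_{i\notin I}$. Since every $\rho_i\le1$,
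$$u\,e_u\ge\Big(\sum_i\rho_i-k\Big)e_{u-1}\ge d\,e_{u-1}.$$
Consequently $\Pr(i\in J\mid I)\le\rho_ie_{u-1}/e_u\le k\rho_i/d$. By Cauchy–Schwarz and (5),
$$\mathbb E\sum_{i\text{ flagged}}\rho_i\le n\omega\sqrt{3\eta^2\cdot2\theta}=4d\sqrt{6\theta}\le\frac d{100}.$$
By Markov's inequality, the probability that $\mathcal G$ holds and $J$ has more than $k/4$ flagged items is at most $1/25$.

Given the collection and $R$, the sampler's output is independent of the rest of the construction. Also, $R$ is independent of the collection. Replacing the true sample by the output thus loses at most $1/10$ in probability. Since $1-1/d-1/25-1/10\ge3/4$, the claim follows.

**Unflagged outliers are slow to find.** Given $\mathcal E$ and all labels, the items remain independent. An unflagged item is an outlier with conditional probability
$$\frac{\omega\nu_i(a_i)}{\omega\nu_i(a_i)+(1-\omega)\mu_i(a_i)}\le4\omega.$$
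By independence, this bound also holds for each newly observed item, however it is chosen. The first $20N$ observations therefore contain at most $80\omega N$ unflagged outliers in expectation.

The probability that $\mathcal G$ holds and more than $20N$ items are observed is at most $1/20$. By the claim, the first $20N$ observations contain at least $k/4$ unflagged outliers with probability at least $1/2$. Thus $80\omega N\ge k/8$, that is, $N\ge\eta nk/(2560d)$. Together with $N\ge0.9k$, this proves the lemma. ∎

### B.2 Proof of Theorem 3 (exact samplers)

The cost is at least $k$, so we may assume $n\ge4d$. Draw uniformly random orthonormal vectors $z_0,\dots,z_{2d}$. Put $v_i=z_i$ for $i\le2d$, and $v_i=z_0$ otherwise. The first $2d$ items alone make any collection $d$-rich.

Fix $i>2d$. With probability at least $1/2$, the set of unit vectors to which $f_{i,R}$ gives the same label as $z_0$ has measure at least $2^{-b-1}$. By concentration on the sphere, the unit vectors at squared distance less than $1/2$ from $\operatorname{span}(z_0,\dots,z_{2d})$ have measure at most $e^{-cD}<2^{-b-1}$. So a positive measure of unit vectors $v'$ have the same label and squared distance at least $1/2$. By Fubini's theorem, we can almost surely choose one for which the sampler, with this seed, is exact after $v_i$ is replaced by $v'$.

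The principal minors of size $j$ that avoid $i$ sum to
$$e_j=\binom{2d}j+(n-2d-1)\binom{2d}{j-1}.$$
In the modified collection, adding $i$ to a set multiplies its determinant by at least $1/2$. Therefore
$$\frac{\Pr(i\in S)}{\Pr(i\notin S)}\ge\frac{e_{k-1}}{2e_k}\ge\frac{k-1}{4d},$$
and the sampler observes $i$ with probability at least $k/(8d)$.

The two collections have identical labels, so the two executions agree until $i$ is observed. The same bound thus holds for the original collection. Summing over the at least $n/2$ choices of $i$ gives an average cost of at least $\frac n2\cdot\frac12\cdot\frac k{8d}$. ∎

## Appendix C Proofs for the filtered sampler

### C.1 Proof of Lemma 4 (filters)

**Sign projections.** Put $\eta=\sqrt k/r$ and $v^\circ=v/\|v\|$, choosing any fixed unit vector if $v=0$. The seed contains standard Gaussian vectors $g_1,\dots,g_r$. From $r$ sign bits we form
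$$y=\frac{\sqrt{\pi/2}}r\sum_{j=1}^r\operatorname{sign}\langle g_j,v^\circ\rangle\,g_j.$$
This vector has mean $v^\circ$ and covariance $\Sigma\preceq(2/r)\mathbf I$. Let $y'$ be an independent copy, and let $\mathbf P$ project onto $F$. Then $y^\top\mathbf Py'$ has mean $\|\mathbf Pv^\circ\|^2$ and variance
$$2\,v^{\circ\top}\mathbf P\Sigma\mathbf Pv^\circ+\operatorname{tr}(\mathbf P\Sigma\mathbf P\Sigma)\le\frac4r+\frac{4k}{r^2}\le8\eta^2.$$
It is within $6\eta$ of its mean with probability at least $7/9$. The median $X$ of $O(\log(k/\gamma))$ independent copies is that close with probability at least $1-\gamma/k$.

The label also stores $\|v\|^2$ rounded up to a multiple of $1/k$. Let $\hat\rho$ be this number times $1-X+6\eta$, with the latter factor clipped to $[0,1]$. When the median is accurate, $\rho\le\hat\rho\le\rho+13\eta\le\bar\rho$. Since $\hat\rho\le1$ always, $\mathbb E(\hat\rho-\bar\rho)_+\le\gamma/k\le\gamma\bar\rho$.

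**Rounded projections.** Let $\mathbf G$ be an $r\times D$ matrix of independent $N(0,1/r)$ entries, with $r=\lceil C(k+\log(1/\gamma))\rceil$. If $\|\mathbf Gv\|>2$, store an overflow symbol and set $\hat\rho=0$. Otherwise store the point $y$ of the grid $\sqrt{\eta/r}\,\mathbb Z^r$ nearest to $\mathbf Gv$, and set
$$\hat\rho=2\big(\operatorname{dist}(y,\mathbf GF)+\sqrt\eta\big)^2.$$
Comparing volumes shows that there are at most $(C/\sqrt\eta)^r$ labels.

The image of the component of $v$ orthogonal to $F$ is independent of $\mathbf GF$. Hence $\operatorname{dist}^2(\mathbf Gv,\mathbf GF)=\rho X$, where $rX\sim\chi^2_{r-\dim F}$. Without overflow we have $\|y-\mathbf Gv\|\le\sqrt\eta$, so
$$2\rho X\le\hat\rho\le4\rho X+16\eta.$$
Chi-squared tail bounds make each of $\Pr(\text{overflow})$, $\Pr(X<1/2)$ and $\mathbb E(X-4)_+$ at most $\gamma/2$. Both requirements of Definition 3 follow. ∎

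### C.2 Proof of Lemma 5 (accuracy)

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf L$. For every $F$ with $\dim F<k$, the Eckart–Young theorem gives
$$\sum_i\rho(v_i,F)\ge\sum_{j\ge k}\lambda_j\ge d_{\rm eff}(\mathbf L)-k\ge d/2.\tag{6}$$

Define the *ideal run* to use the same deletions and proposals as Algorithm 1, but without step 3 and without budgets. It is independent of $R$. Its first $k$ insertions build a nonsingular set. Since $\det(\mathbf L_{T\cup\{i\}})=\det(\mathbf L_T)\,\rho(v_i,\operatorname{span}_{j\in T}v_j)$ for $i\notin T$, its remaining insertions are steps of the down-up walk. By Proposition 2, its output is within $\delta/4$ of the $k$-DPP.

The actual run has the same output unless the filter discards a proposal that the ideal run accepts, or a budget is exceeded. Conditioning on the ideal run shows that the first event has probability at most $t\gamma=\delta/4$.

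We count proposals along the ideal run. Call a proposal *heavy* if $U\le\bar\rho$, and put $M=16(1+2\eta n/d)$. By (6), given the past, the number of proposals in an insertion is geometric with mean at most $2n/d$. The number of heavy proposals is geometric with mean at most $M$. By the Chernoff bound, the two totals are at most $9tn/d$ and $5tM$, except with probability $2e^{-t}$.

By Wald's identity and independence from $R$, the expected number of proposals in one insertion that pass the filter without being heavy is at most
$$\frac{\sum_i\mathbb E(\hat\rho_i-\bar\rho_i)_+}{\sum_i\rho(v_i,F)}\le\gamma M.$$
Their total exceeds $tM$ with probability at most $\gamma$. The observation budget equals $6tM$, so a budget is exceeded with probability at most $2e^{-t}+\gamma\le\delta/2$.

The two outputs therefore differ with probability at most $3\delta/4$. The law of the ideal output does not depend on $R$, so the coupling inequality, applied conditionally on $R$, bounds the error by $3\delta/4+\delta/4=\delta$. ∎
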